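# Asymptotically optimal residuals in ARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close the residuals of a time series model can be brought to an i.i.d. sample by the choice of the estimator. We prove that the smallest attainable total variation distance is $(\|H\|+o(1))/\sqrt{2\pi n}$, where $H$ is a mean curvature vector of the model. The lower bound holds for all estimators, randomized or not, at almost every parameter. Nonrandomized discrete estimates stay at a distance bounded away from zero, but an exponentially small change in one component of a suitable discrete estimate attains the bound. The constant is computed for AR($q$) and ARCH(1) models, where it never vanishes.

*Residuals, total variation, discrete estimate, modified estimator, mean curvature, ARCH models.*

## 1 Introduction

Diagnostic tests for time series are designed for innovations and applied to residuals. Consider the class of models
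$$Y_i=m(\omega,Z_i)+\sigma(\omega,Z_i)\,\epsilon_i,\qquad Z_i=(Y_{i-1},\dots,Y_{i-q}),\qquad 1\le i\le n.\tag{1.1}$$
The $\epsilon_i$ are i.i.d. with known density $f$, and the initial values are fixed and known. The unknown parameter $\omega$ lies in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior.

Lounis [11, 12] tests such models against contiguous alternatives. Substituting a discrete estimate for $\omega$ shifts his central sequence, and he proposes to repair the estimator, rather than the test, by altering one of its components. The alteration is tailored to one statistic, and its formula contains the unknown parameter. This suggests a question. *Can a genuine estimator absorb the effect of estimation, in law, for all statistics of the residuals at once, and how accurately?*

Let $R_rY\in\mathbb R^n$ be the vector of residuals computed with the parameter value $r$, and let $Q$ be the law of $(\epsilon_1,\dots,\epsilon_n)$. For a $\Theta$-valued estimator $T$, possibly randomized, put
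$$\Delta_n(T,\omega)=\sup_A\big|P_\omega(R_TY\in A)-Q(A)\big|.$$
This is the largest error of level incurred by a test that treats the residuals as innovations. We find its optimal value, with the exact constant. For the Gaussian AR(1) model with coefficient $\rho$, it is asymptotic to $\{2\pi n(1-\rho^2)\}^{-1/2}$.

The closest earlier work concerns particular randomized estimators. Durbin's random substitution [6] gives exactly i.i.d. residuals for a normal sample with unknown mean and variance. Johnson [9] and Gosselin [7] evaluate a given statistic at one posterior draw and recover its known-parameter limit law. Johnson [10] and Covington and Miller [5] obtain exact statements when the true parameter is itself drawn from the prior. For a different procedure, the resampling of data sets, upper bounds in total variation are given in [2, 3]. In nonlinear regression, curvature is known to bias least squares residuals [4].

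To our knowledge, neither a lower bound over all estimators nor the optimal constant was known. Our bound shows in particular that Durbin's exact device has no analogue in AR and ARCH models.

Section 2 gives the assumptions and defines the curvature. Section 3 states the lower bounds, and Section 4 constructs optimal estimators. Section 5 treats the examples. The proofs are in Section 6, and the assumptions are verified for the examples in the Appendix.

## 2 The model when the parameter is known

### Notations and definitions

Let $Y_i(r)$ and $Z_i(r)$ be generated by (1.1) with parameter $r$. The map $\Psi_r$ from innovations to observations is a diffeomorphism of $\mathbb R^n$ with inverse $R_r$. Let $p_\omega$ be the density of $Y=(Y_1,\dots,Y_n)$, and let $l(\omega;y,z)$ be the conditional log-density of one observation.

Fix $p>\max(2d,7)$. Consider random $C^4$ functions $X_i$ on $\Theta$ or $\Theta^2$, where $X_i$ depends on $\epsilon_1,\dots,\epsilon_i$. The sequence is called *regular* if there are a stationary version $X_i^\circ=X^\circ(\,\cdot\,;\epsilon_i,\epsilon_{i-1},\dots)$ and $\beta<1$ such that
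$$E\|X_0^\circ\|_{C^4}^p<\infty,\qquad E\|X_i-X_i^\circ\|_{C^4}^p=O(\beta^i).$$

### Assumptions

The following conditions are assumed throughout.

**(A1)** The functions $f>0$, $\sigma>0$ and $m$ are smooth, and $\int\partial_\omega e^{l}\,dy=0$, $\int\partial_\omega^2e^{l}\,dy=0$.

**(A2)** For each $r$, (1.1) has a stationary solution $Y_i^\circ(r)$, a function of $\epsilon_i,\epsilon_{i-1},\dots$. The sequences
$$l(\omega;Y_i(r),Z_i(r))\quad\text{and}\quad\psi(Y_i(r),\dots,Y_{i-L}(r)),\qquad L\ge0,\ \psi\in C_c^\infty(\mathbb R^{L+1}),$$
are regular, with stationary versions obtained by substituting $Y^\circ$.

Define
$$\lambda(\omega,r)=E\,l(\omega;Y_0^\circ(r),Z_0^\circ(r)),\qquad s(r)=(\partial_\omega l)(r;Y_0^\circ(r),Z_0^\circ(r)),\qquad \Gamma_r=E\,s(r)s(r)^\top.$$

**(A3)** $\lambda(\omega,r)<\lambda(r,r)$ for $\omega\ne r$, and $\Gamma_r$ is invertible for all $r$.

### The curvature

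Let $\mathcal F_i=\sigma(\epsilon_j,\,j\le i)$, and let $\mathcal H$ be the Hilbert space of the $D\in L^2(\mathcal F_0)$ with $E(D\mid\mathcal F_{-1})=0$. The scores $s_j(r)$ belong to $\mathcal H$. So do their derivatives $\partial_ks_j(r)$, which are taken with the *innovations* held fixed.

Write $\Gamma^{jk}$ for the entries of $\Gamma_r^{-1}$, and $\Pi_r^\perp$ for the projection orthogonal to $s_1(r),\dots,s_d(r)$. Set
$$H(r)=\Pi_r^\perp\sum_{j,k}\Gamma^{jk}\,\partial_ks_j(r),\qquad \kappa(r)=\frac{\|H(r)\|}{\sqrt{2\pi}},\qquad b_i(r)=-\sum_{j,k}\Gamma^{jk}E[s_j\,\partial_ks_i].$$
The vector $H$ does not depend on the parametrization. When the $s_j$ are the coordinate tangent vectors of a surface in $\mathcal H$, as in AR models, $H$ is the trace of its second fundamental form. Differentiating $E[s\,(\Gamma^{-1}s)^\top]=\mathrm{Id}$ gives
$$\operatorname{div}_r(\Gamma^{-1}s)=H+b^\top\Gamma^{-1}s.\tag{2.1}$$

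## 3 Estimation of the parameter and the link between residuals and innovations

### A bound for all estimators

**Theorem 3.1.** *For every sequence of estimators $T_n$ and every Borel set $E\subset\Theta$,*
$$\liminf_n\int_E\sqrt n\,\Delta_n(T_n,\omega)\,d\omega\ \ge\ \int_E\kappa(\omega)\,d\omega.$$
*In particular, $\limsup_n\sqrt n\,\Delta_n(T_n,\omega)\ge\kappa(\omega)$ for almost every $\omega$.*

Not even consistency is required of $T_n$. An exceptional null set is unavoidable, since a constant estimator has $\Delta_n=0$ at one point.

### Discrete estimates

Let $\chi,\chi'$ be independent chi-square variables with $d$ degrees of freedom, and put $c_d=E(1-e^{(\chi-\chi')/2})_+>0$. For instance, $c_2=1/4$.

**Theorem 3.2.** *If each $T_n$ is nonrandomized and takes countably many values, then for every ball $O\subset\Theta$,*
$$\liminf_n\frac1{|O|}\int_O\Delta_n(T_n,\omega)\,d\omega\ \ge\ \frac{c_d}2.$$

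This covers every estimate discretized on a grid, however fine the mesh.

## 4 Optimal estimator

Let $\hat\omega_n$ be a measurable maximizer of the likelihood on $\Theta$. Given $Y=y$, draw $\bar\omega_n$ from the density
$$\pi_n(r\mid y)\ \propto\ p_r(y)\exp\{-b(\hat\omega_n(y))^\top r\},\qquad r\in\Theta.\tag{4.1}$$
The tilt plays the role of a matching prior [13], although $b$ is not required to be a gradient.

**Theorem 4.1.** *Uniformly on compact subsets of $\operatorname{int}\Theta$,*
$$\sqrt n\,\Delta_n(\bar\omega_n,\omega)\longrightarrow\kappa(\omega).\tag{4.2}$$

Since $\kappa$ is continuous, Theorems 3.1 and 4.1 give, for every closed ball $O\subset\operatorname{int}\Theta$ of positive radius,
$$\lim_n\ \sqrt n\ \inf_T\ \sup_{\omega\in O}\Delta_n(T,\omega)=\max_O\kappa .$$

**Remark 4.1.** If $\partial_ks_j=\partial_js_k$, as in AR models and whenever $d=1$, then $b=-\frac12\nabla\log\det\Gamma$. The proof then applies equally to a draw from the Jeffreys posterior.

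### Modification of one component

Randomization can be replaced by a modification of the kind proposed in [12], now computed from the data alone. We need one more condition.

**(P)** For all large $n$ and every $r$, $\partial Y_n(r)/\partial r_1\neq0$ almost surely.

**Theorem 4.2.** *Under (P), there are nonrandomized estimates $\check\omega_n$ with finitely many values, integers $N_n$ and numbers $0<\eta_n\le e^{-n}$ such that*
$$\check\omega_n+\eta_n\{N_nY_n\}\,(1,0,\dots,0)^\top$$
*takes values in $\Theta$ and satisfies (4.2). Here $\{\cdot\}$ is the fractional part.*

Theorem 3.2 applies to $\check\omega_n$, so this exponentially small modification cannot be omitted. Theorem 4.2 is an existence result, close in spirit to the purification of mixed strategies [1]. All these theorems concern the null law of the residuals. They do not assert that a test recovers its known-parameter power.

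## 5 Examples

As in [12], put $M_f=\dot f/f$ and $I_j=E[\epsilon_0^jM_f(\epsilon_0)^2]$.

### Example 1: AR($q$) models

Let $Y_i=\sum_{j=1}^q\rho_jY_{i-j}+\epsilon_i$, with $\Theta$ inside the stationarity region. Let $f$ be positive, smooth and centred, with unit variance and all moments. Suppose that $\log f$ and its derivatives grow at most polynomially. Write $\Phi(z)=1-\sum_j\rho_jz^j=\prod_{j=1}^q(1-a_jz)$, where $|a_j|<1$.

**Proposition 5.1.** *Conditions (A1)–(A3) and (P) hold, and*
$$\|H\|^2=\frac1{I_0}\Big(\sum_{j=1}^q\frac1{1-a_j^2}-\Big\lfloor\frac q2\Big\rfloor\Big)>0.$$

Thus $I_0\|H\|^2$ equals $1/(1-\rho^2)$ for AR(1), and $(1-\rho_2^2)/\{(1-\rho_2)^2-\rho_1^2\}$ for AR(2).

### Example 2: ARCH(1) model

Let $Y_i=(\theta_1+\theta_2Y_{i-1}^2)^{1/2}\epsilon_i$, with Gaussian or Student innovations. Let $\Theta\subset(0,\infty)^2$ be any compact rectangle on which $E\log(\theta_2\epsilon_0^2)<0$. No finite variance of $Y_i$ is needed. Put
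$$U=\Big(\sum_{k\ge0}\theta_2^k\,\epsilon_{-1}^2\cdots\epsilon_{-k}^2\Big)^{-1},\qquad \dot U=\theta_2\frac{\partial U}{\partial\theta_2}.$$

**Proposition 5.2.** *Conditions (A1)–(A3) and (P) hold, and*
$$\|H\|=\frac{2\,EU}{\sqrt{I_2-1}\,\operatorname{Var}U}\ \min_{x,y\in\mathbb R}\|\dot U-x-yU\|_2>0.$$

## 6 Proofs of the results

Throughout, $\delta=1/13$. Constants are uniform in $n$ and in the parameters. The first lemma is a standard martingale projection argument; compare [14].

**Lemma 6.1.** *Let $X_i$ be regular, $\mu=EX_0^\circ$ and $\xi_n=n^{-1/2}\sum_{i\le n}(X_i-\mu)$. Then $\mu\in C^4$ and $\sup_nE\|\xi_n\|_{C^3}^p<\infty$. Finitely many values of such fields, and of their derivatives up to order three, are jointly asymptotically centred normal, with convergence of covariances. For summands whose stationary versions lie in $\mathcal H$, the limit covariances are the inner products in $\mathcal H$.*

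*Proof.* Smoothness of $\mu$ follows by dominated convergence. Since $\sum_i\|X_i-X_i^\circ\|_{C^4}\in L^p$, we may replace $X_i$ by $X_i^\circ$ in $\xi_n$.

Let $D_i$ be a centred derivative of $X_i^\circ$, of order at most four, at a fixed point. Let $\mathcal P_j=E(\cdot\mid\mathcal F_j)-E(\cdot\mid\mathcal F_{j-1})$. As $X_k$ is independent of $\mathcal F_0$ for $k\ge1$, we have $\|\mathcal P_0D_k\|_p\le C\beta^{k/p}$. Burkholder's inequality gives
$$\Big\|\sum_{i\le n}\mathcal P_{i-k}D_i\Big\|_p\le C\sqrt n\,\beta^{k/p}.$$
Sum over $k\ge0$, integrate the $p$th power over the parameter, and use the Sobolev embedding $W^{4,p}\subset C^3$. This proves the moment bound.

The same estimate shows that $\sum_{i\le n}D_i$ differs by $o_{L^2}(\sqrt n)$ from the martingale with stationary ergodic increments $\sum_{k\ge0}\mathcal P_iD_{i+k}$. The martingale central limit theorem [8] gives the rest. ∎

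Apply the lemma to $l$ and write
$$\log p_\omega(\Psi_re)=n\lambda(\omega,r)+\sqrt n\,\xi_n(\omega,r).$$
By (A1), $\partial_\omega\lambda(r,r)=0$ and $\partial_\omega^2\lambda(r,r)=-\Gamma_r$. Define the following functions of $e\in\mathbb R^n$:
$$V_r=\partial_\omega\xi_n(r,r),\qquad \Lambda_r(u)=\log\frac{p_{r+u/\sqrt n}}{p_r}(\Psi_re),$$
$$H_{n,r}=\operatorname{div}_r(\Gamma_r^{-1}V_r)-b(r)^\top\Gamma_r^{-1}V_r.$$
Under $Q$, (2.1) shows that $H_{n,r}$ converges in law to $N(0,\|H(r)\|^2)$.

Let $\mathcal M=1+\|\xi_n\|_{C^3}$. When finitely many other fields of Lemma 6.1 are in use, their $C^3$ norms are added to $\mathcal M$. The set $\mathcal T=\{e:\mathcal M\le n^\delta\}$ satisfies $Q(\mathcal T^c)=O(n^{-p\delta})=o(n^{-1/2})$.

Let $B_n=\{|u|\le A_0n^\delta\}$, with $A_0$ a large constant. Let $\phi_r$ be the density of $N(\Gamma_r^{-1}V_r,\Gamma_r^{-1})$.

**Lemma 6.2.** *Let $e\in\mathcal T$, and let $r$ and $r+u/\sqrt n$ belong to $\Theta$.*

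*(a) If $u\notin B_n$, then $\Lambda_r(u)\le-c|u|^2$.*

*(b) If $u\in B_n$, then $\Lambda_r(u)=u^\top V_r-\frac12u^\top\Gamma_ru+O(n^{3\delta-1/2})$. This expansion may be differentiated once in $r$ or in $u$, with the same remainder.*

*(c) If $\Psi_re=\Psi_\omega e'$ with $e'\in\mathcal T$, then $u=\sqrt n(\omega-r)$ lies in $B_n$, and*
$$V_\omega(e')=V_r(e)-\Gamma_ru+O(n^{3\delta-1/2}).$$

*(d) If $r+B_n/\sqrt n\subset\Theta$, the density $K_r=e^{\Lambda_r}/\int_{B_n}e^{\Lambda_r}$ equals $\phi_r\{1+O(n^{3\delta-1/2})\}$ on $B_n$.*

*Proof.* By (A3), Taylor's formula and compactness, $\lambda(\omega,r)-\lambda(r,r)\le-2c|\omega-r|^2$. Hence $\Lambda_r(u)\le-2c|u|^2+C\mathcal M|u|$, which gives (a). Part (b) follows from
$$\Lambda_r(u)=\int_0^1\Big\{(1-t)\,u^\top\partial_\omega^2\lambda\big(r+\tfrac{tu}{\sqrt n},r\big)u+u^\top\partial_\omega\xi_n\big(r+\tfrac{tu}{\sqrt n},r\big)\Big\}dt.$$

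In (c), $\Lambda_r(u;e)=-\Lambda_\omega(-u;e')$. If $u\notin B_n$, part (a) would make both log-likelihood ratios negative, which is impossible. Now apply (b) to $\nabla_u\Lambda_r(u;e)=V_\omega(e')$.

Part (d) follows from (b), because $\phi_r$ has mass $O(e^{-cn^{2\delta}})$ outside $B_n$ when $A_0$ is large. ∎

By (a) and (b), for every $r\in\Theta$, the integral of $e^{\Lambda_r}$ outside $B_n$ is $O(e^{-cn^{2\delta}})$. Its integral over $B_n\cap\sqrt n(\Theta-r)$ is at least $cn^{-d\delta}$, by convexity of $\Theta$ and because $\Lambda_r(u)\ge-C$ for $|u|\le n^{-\delta}$. Tails outside $B_n$ are therefore negligible below.

For the two lower bounds, given a probability density $w$ on $\Theta$, let $\mathbb P$ be the joint law of
$$\omega\sim w,\qquad \epsilon\sim Q,\qquad Y=\Psi_\omega\epsilon,\qquad T=T_n,\qquad e=R_TY,$$
with $\omega$ and $\epsilon$ independent. Put $u=\sqrt n(\omega-T)$ and $\bar\Delta_n=\int w\,\Delta_n(T_n,\cdot)$. Then
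$$\|\mathcal L(\omega,e)-w\otimes Q\|_{TV}\le\bar\Delta_n.\tag{6.1}$$

### Proof of Theorem 3.1

Fix $\omega_0\in\operatorname{int}\Theta$ and $\eta>0$.

**Construction of a test statistic.** We find a ball $O$ around $\omega_0$ and statistics $h=h_n:\mathbb R^n\to[0,1]$ such that $g_r(e)=h(\Psi_re)$ satisfies, for $r\in O$,
$$|\nabla_rg_r|\le C\mathcal M,\qquad|\nabla_r^2g_r|\le C\mathcal M^2\quad\text{on }\mathcal T,\tag{6.2}$$
$$E_Q[g_rV_r]\to0,\qquad E_Q[g_rH_{n,r}]\to\kappa'(r)\ge\kappa(r)-\eta.\tag{6.3}$$

At the parameter $\omega_0$, consider the variables $\varphi_0(\epsilon_0)\varphi(Y_{-1}^\circ,\dots,Y_{-L}^\circ)$, where $L\ge q$, both functions are in $C_c^\infty$, and $E\varphi_0(\epsilon_0)=0$. Their span is dense in $\mathcal H$, because the past observations generate $\mathcal F_{-1}$. Each of them is a $C_c^\infty$ function of $(Y_0^\circ,\dots,Y_{-L}^\circ)$.

Choose $\psi_1,\dots,\psi_d$ in this span so that the matrix $(E\psi_js_k(\omega_0))$ is invertible. Then choose $\psi_0$ in the span, orthogonal to $s(\omega_0)$ and as close to $H(\omega_0)$ as we wish. To do so, subtract a small combination of $\psi_1,\dots,\psi_d$ from an approximant of $H(\omega_0)$.

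Regard the $\psi_j$ as functions of the observations, and put $W_j(y)=n^{-1}\sum_i\psi_j(y_i,y_{i-1},\dots)$. By (A2),
$$W_j(\Psi_re)=\mu_j(r)+n^{-1/2}\zeta_j(r),$$
where $\zeta_j$ is a field as in Lemma 6.1. We may differentiate $\int W_jp_r$ under the integral, since $W_j$ is bounded and $\int|\partial_rp_r|=\sqrt n\,E_Q|V_r|$ is bounded in $r$. As $E_QV_r=0$, this gives
$$E_Q[\zeta_j(r)V_r]=\nabla\mu_j(r)+O(n^{-1/2}).\tag{6.4}$$
In particular, $\nabla\mu_j(\omega_0)=E[\psi_js(\omega_0)]$.

Let a star denote the vector of components $1,\dots,d$. Then $\mu_*$ is a local diffeomorphism. Hence $\mu_0=\Xi\circ\mu_*$ near $\omega_0$ for some $\Xi\in C_c^4(\mathbb R^d)$, and $\nabla\Xi(\mu_*(\omega_0))=0$.

Take a smooth $\gamma:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[\varepsilon,\infty)$. Set
$$h=\gamma\big(\sqrt n\,\{W_0-\Xi(W_*)\}\big).$$
For $r$ near $\omega_0$,
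$$g_r=\gamma\Big(\zeta_0-\int_0^1\nabla\Xi\big(\mu_*+t\zeta_*/\sqrt n\big)^\top\zeta_*\,dt\Big).$$
This proves (6.2). It also shows that $g_r=\gamma(A_{n,r})+o_Q(1)$, where $A_{n,r}=\zeta_0-\nabla\Xi(\mu_*)^\top\zeta_*$.

The vector $(A_{n,r},H_{n,r},V_r)$ has a centred normal limit $(\tilde A_r,\tilde H_r,\tilde V_r)$. Its covariance is continuous in $r$, because the vector is Lipschitz in $r$ in $L^2$, uniformly in $n$. By (6.4), $\tilde A_r$ is independent of $\tilde V_r$. So the limits in (6.3) hold, with the continuous function $\kappa'(r)=E[\gamma(\tilde A_r)\tilde H_r]$.

At $\omega_0$, the covariance of $(\tilde A,\tilde H)$ is the Gram matrix of $(\psi_0,H(\omega_0))$. As $\psi_0\to H(\omega_0)$ and $\varepsilon\to0$, the value $\kappa'(\omega_0)$ therefore tends to $E(\tilde H_{\omega_0})_+=\kappa(\omega_0)$. Fixing $\psi_0$ and $\varepsilon$, and then a small $O$, gives (6.3).

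**Evaluation of the bias.** Let $w$ have compact support in $O$. We show that
$$\liminf_n\sqrt n\,\bar\Delta_n\ge\int w\kappa'.\tag{6.5}$$
Passing to a subsequence, we may assume that $\bar\Delta_n=O(n^{-1/2})$.

Since $\Psi_Te=Y$, we have $\int w\,E_Qg_\omega=\mathbb E\,h(Y)=\mathbb E\,g_T(e)$. Applying (6.1) to $1_{\mathcal T}(e)g_\omega(e)$ gives
$$\bar\Delta_n\ge\mathbb E\big[1_{\mathcal T}(e)\{g_T(e)-g_\omega(e)\}\big]-Q(\mathcal T^c).\tag{6.6}$$

Put $F=1_{\mathcal T}(e)1_O(T)\,\Gamma_T^{-1}\nabla g_T(e)$. It is a function of $(T,Y)$ alone. If both $e$ and $\epsilon$ lie in $\mathcal T$, then Lemma 6.2(c), (6.2) and Taylor's formula give, for large $n$,
$$\begin{aligned}\sqrt n\{g_T(e)-g_\omega(e)\}&=-u^\top\nabla g_T(e)+O(n^{4\delta-1/2})\\&=F^\top V_\omega(\epsilon)-\nabla g_\omega(e)^\top\Gamma_\omega^{-1}V_\omega(e)+O(n^{4\delta-1/2}).\end{aligned}\tag{6.7}$$
On the event $\{e\in\mathcal T,\ \epsilon\notin\mathcal T\}$, the left side and the two main terms are bounded by $\sqrt n$, $Cn^\delta\mathcal M(\epsilon)$ and $Cn^{2\delta}$. This event therefore contributes $o(1)$ to their expectations.

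*The first term of (6.7).* We claim that $\mathbb E[F^\top V_\omega(\epsilon)]\to0$. Suppose first that $F$ is bounded uniformly in $n$ and that $w$ is smooth. Since $V_\omega(\epsilon)=n^{-1/2}\partial_\omega\log p_\omega(Y)$, integration by parts, as in the van Trees inequality, gives
$$\mathbb E[F^\top V_\omega(\epsilon)]=-n^{-1/2}\int\nabla w(\omega)^\top E_\omega F\,d\omega\to0.$$
A general $w$ is handled by approximation in $L^1$, because $E_Q|V_\omega|$ is bounded. Our $F$ is handled by truncation, because $V_\omega(\epsilon)$ is bounded in $L^2$ and, by (6.1),
$$\mathbb E|F|^4\le C\big(E_Q\mathcal M^4+n^{4\delta}\bar\Delta_n\big)=O(1).$$

*The second term of (6.7).* Replacing the law of $(\omega,e)$ by $w\otimes Q$ costs $O(n^{2\delta}\bar\Delta_n)=o(1)$. Thus (6.6) becomes
$$\sqrt n\,\bar\Delta_n\ge\int wJ_n-o(1),\qquad J_n(\omega)=-E_Q\big[1_{\mathcal T}\nabla g_\omega^\top\Gamma_\omega^{-1}V_\omega\big].$$
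The functions $J_n$ are uniformly bounded on $O$. For $w_1\in C_c^\infty(O)$, integration by parts and (6.3) give
$$\int w_1J_n=\int E_Q\Big[1_{\mathcal T}\,g_\omega\big\{w_1H_{n,\omega}+(\nabla w_1+w_1b)^\top\Gamma_\omega^{-1}V_\omega\big\}\Big]d\omega\to\int w_1\kappa'.$$
By approximation in $L^1$, the same limit holds for $w$. This proves (6.5).

**Conclusion.** Split a compact subset of $E\cap\operatorname{int}\Theta$ into finitely many Borel pieces, each relatively compact in one of the balls $O$. Apply (6.5) to the uniform density on each piece of positive measure, and add. Then let $\eta\to0$ and exhaust $E$ in measure.

If the last assertion of the theorem failed, there would be $\eta>0$, $N$ and a set of positive measure on which $\sqrt n\Delta_n\le\kappa-\eta$ for all $n\ge N$. This contradicts the first assertion. ∎

### Proof of Theorem 3.2

The residual vector has the $Q$-density
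$$D_\omega(e)=\sum_r1\{T(\Psi_re)=r\}\,\frac{p_\omega}{p_r}(\Psi_re).$$
Keeping one term gives $D_\omega(R_TY)\ge p_\omega(Y)/p_T(Y)$. Also $\Delta_n=E_\omega(1-1/D_\omega(R_TY))_+$. With $w$ uniform on $O$, it follows that
$$\bar\Delta_n\ge\mathbb E\big(1-e^{-\Lambda_T(u;e)}\big)_+ .$$

Given $Y$, the density of $u$ is proportional to $e^{\Lambda_T}$ on $\sqrt n(O-T)$. Suppose that $e\in\mathcal T$ and $T+B_n/\sqrt n\subset O$. By Lemma 6.2, this density is then within $o(1)$ of $\phi_T$ in $L^1$. Moreover, on $B_n$,
$$2\Lambda_T(u)=V_T^\top\Gamma_T^{-1}V_T-\big|\Gamma_T^{1/2}(u-\Gamma_T^{-1}V_T)\big|^2+o(1).$$
Under $\phi_T$, the squared norm is chi-square with $d$ degrees of freedom.

By Lemma 6.2(c), on $\{e\in\mathcal T\}$ and outside an event of probability $o(1)$, the condition on $T$ holds and $V_T^\top\Gamma_T^{-1}V_T=V_\omega^\top\Gamma_\omega^{-1}V_\omega+o(1)$, both sides being evaluated at $e$. The function $G(x)=E(1-e^{(\chi-x)/2})_+$ is Lipschitz with values in $[0,1]$. Using (6.1) and Lemma 6.1, we obtain
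$$\bar\Delta_n\ge\mathbb E\big[1_{\mathcal T}(e)\,G\big(V_\omega(e)^\top\Gamma_\omega^{-1}V_\omega(e)\big)\big]-o(1)\ge c_d-\bar\Delta_n-o(1).\qquad∎$$

### Proof of Theorem 4.1

The change of variables $y=\Psi_re$ shows that the residual vector has the $Q$-density
$$D_\omega(e)=\int_\Theta\pi_n(r\mid\Psi_re)\frac{p_\omega}{p_r}(\Psi_re)\,dr=\int\frac{e^{\Lambda_r(u)}}{\mathcal N_r}\,du,\qquad r=\omega-\frac u{\sqrt n}.$$
Here
$$\mathcal N_r=\int_{\sqrt n(\Theta-r)}e^{\Lambda_r(v)-\hat b^\top v/\sqrt n}\,dv,\qquad\hat b=b(\hat\omega_n(\Psi_re)).$$

Let $e\in\mathcal T$. The tilt is bounded above and below, so both integrals may be restricted to $B_n$ with an error smaller than any power of $n$. By Lemma 6.2(a), $\hat\omega_n(\Psi_re)\in r+B_n/\sqrt n$. Hence $\hat b=b(\omega)+O(n^{\delta-1/2})$ for $u\in B_n$. Lemma 6.2(d) now gives
$$\frac{\mathcal N_r}{\int_{B_n}e^{\Lambda_r}}=1-n^{-1/2}b(\omega)^\top\Gamma_\omega^{-1}V_\omega+O(n^{4\delta-1}).\tag{6.8}$$

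It remains to evaluate $\int_{B_n}K_{\omega-u/\sqrt n}(u)\,du$. On $B_n$ we have $\partial_r\Lambda_r=O(n^{2\delta})$, so parts (b) and (d) of the lemma give
$$\partial_r\log K_r(u)=\partial_r\Lambda_r(u)-\int_{B_n}K_r\,\partial_r\Lambda_r=\partial_r\log\phi_r(u)+O(n^{5\delta-1/2}).$$
The first two derivatives of $\log\phi_r(u)$ in $r$ are $O(n^{2\delta})$. Integrating along the segment from $\omega$ to $\omega-u/\sqrt n$ and exponentiating, we get
$$K_{\omega-u/\sqrt n}(u)=K_\omega(u)\big\{1-n^{-1/2}u^\top\partial_\omega\log\phi_\omega(u)+O(n^{6\delta-1})\big\}.$$

Now $\int_{B_n}K_\omega=1$ exactly, and $\int u^\top\partial_\omega\phi_\omega(u)\,du=\operatorname{div}(\Gamma_\omega^{-1}V_\omega)$. Using (d) once more, together with (6.8), we find
$$D_\omega(e)=1-n^{-1/2}H_{n,\omega}(e)+O(n^{6\delta-1}),\qquad e\in\mathcal T.$$

Since $\Delta_n=E_Q(1-D_\omega)_+$, $6\delta<1/2$ and $Q(\mathcal T^c)=o(n^{-1/2})$, it follows that
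$$\sqrt n\,\Delta_n=E_Q(H_{n,\omega})_++o(1)\to\kappa(\omega).$$
The convergence is locally uniform, because $E_Q(H_{n,\omega})_+$ is Lipschitz in $\omega$ uniformly in $n$. ∎

### Proof of Theorem 4.2

Fix $n$. It suffices to approximate the residual law of $\bar\omega_n$ within $1/n$ in total variation, uniformly in $\omega$. Every residual law is the image of $P_\omega$ under a Markov kernel, and $\omega\mapsto P_\omega$ is continuous in total variation on a compact set. So convergence for each $\omega$ implies uniform convergence. We make three successive approximations.

**Step 1.** Replace $y\mapsto\pi_n(\cdot\mid y)\in L^1(\Theta)$ by its averages on the dyadic cubes of side $2^{-k}$ in $[-k,k]^n$. On the remaining cell use the uniform density. By Lebesgue's differentiation theorem, the joint law of the data and the estimator converges in total variation as $k\to\infty$. Fix a large $k$. On each of the finitely many cells $\mathcal C$, the estimator now has a fixed law $\pi_{\mathcal C}$.

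**Step 2.** By Scheffé's lemma, the image of $1_{\mathcal C}P_\omega$ under $R_r$ is continuous in $r$ in total variation. We may therefore replace $\pi_{\mathcal C}$ by a weak approximation. Take the law of
$$\tau_{\mathcal C}(t)=r_{\mathcal C,\lfloor Jt\rfloor}+\eta\,t\,(1,0,\dots,0)^\top,\qquad t\text{ uniform on }[0,1).$$
Here $J$ is large, the $r_{\mathcal C,j}$ are suitable interior points, and $\eta\le e^{-n}$ is small. With $G(e,t)=\Psi_{\tau_{\mathcal C}(t)}e$, the residual vector has Lebesgue density
$$\sum_{\mathcal C}\int_0^1 1_{\mathcal C}(G)\,p_\omega(G)\,|\det D_eG|\,dt.\tag{6.9}$$

**Step 3.** Replace $t$ by $\{Ny_n\}$. The estimator now has the required form. Let $v(e,t)$ be the last coordinate of $G(e,t)$. The points of $\mathcal C$ with residual vector $e$ are the $G(e,t)\in\mathcal C$ for which $Nv(e,t)-t\in\mathbb Z$. At such a point, the Jacobian of $y\mapsto e$ is $|1-N\partial_tv|/|\det D_eG|$.

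By the area formula, the new residual law dominates the measure with density
$$\sum_{\mathcal C}\ \sum_{t:\,Nv-t\in\mathbb Z}\frac{1_{\mathcal C}(G)\,p_\omega(G)\,|\det D_eG|}{|N\partial_tv-1|},\tag{6.10}$$
where terms with zero denominator are omitted.

Fix $e$, and consider a compact interval of $t$ on which $\tau_{\mathcal C}$ is smooth, $G\in\operatorname{int}\mathcal C$ and $\partial_tv\ne0$. There, consecutive solutions are at distance $(1+o(1))/|N\partial_tv-1|$, so the inner sum is a Riemann sum. By (P) and Fubini's theorem, for almost every $e$ such intervals exhaust the domain of integration in (6.9), up to a null set.

The lower limit of (6.10) as $N\to\infty$ is therefore at least (6.9) almost everywhere. Since (6.9) is a probability density, the laws converge in total variation. ∎

### Proof of Proposition 5.1

The assumptions are checked in the Appendix. Identify $-I_0^{-1/2}M_f(\epsilon_0)\epsilon_{-k}$ with $z^{k-1}$ in the Hardy space $H^2$, for $k\ge1$. This is an isometry, under which
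$$s_j=\sqrt{I_0}\,\frac{z^{j-1}}{\Phi},\qquad\partial_ks_j=\sqrt{I_0}\,\frac{z^{j+k-1}}{\Phi^2}.$$

Let $\mathcal B(z)=\prod_j(z-a_j)/(1-a_jz)$, which has real coefficients. The scores span $H^2\ominus\mathcal BH^2$, whose reproducing kernel is $(1-\mathcal B(z)\overline{\mathcal B(x)})/(1-z\bar x)$. Taking $x=\bar z$ gives
$$\sum_{j,k}\Gamma^{jk}\partial_ks_j=I_0^{-1/2}\,z\,\mathcal K(z),\qquad\mathcal K(z)=\frac{1-\mathcal B(z)^2}{1-z^2}.$$

We must project this function onto $\mathcal BH^2$. On the unit circle,
$$g:=\bar{\mathcal B}\,z\,\mathcal K=\frac{\mathcal B-\bar{\mathcal B}}{z-\bar z}$$
is real, even and not identically zero. In terms of its Fourier coefficients,
$$I_0\|H\|^2=\sum_{j\ge0}\hat g_j^2=\tfrac12\big(\|\mathcal K\|^2+\hat g_0^2\big)>0.$$

The coefficient $\hat g_0$ is the sum of the odd Taylor coefficients of $\mathcal B$. It equals $\{\mathcal B(1)-\mathcal B(-1)\}/2$, which is $1$ for odd $q$ and $0$ for even $q$.

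Finally, $\mathcal K$ is the average of $(1-\mathcal B^2)/(1\mp z)$. These are the reproducing kernels at $\pm1$ of the finite-dimensional space $H^2\ominus\mathcal B^2H^2$. Hence
$$\|\mathcal K\|^2=\frac{\mathcal K(1)+\mathcal K(-1)}2=\frac12\sum_j\Big(\frac{1+a_j}{1-a_j}+\frac{1-a_j}{1+a_j}\Big)=\sum_j\frac2{1-a_j^2}-q.\qquad∎$$

### Proof of Proposition 5.2

Use the coordinates $(\log\theta_1,\log\theta_2)$, and put $N_f(x)=1+xM_f(x)$. Then
$$s=-\tfrac12N_f(\epsilon_0)\,(U,1-U)^\top,\qquad EN_f(\epsilon_0)^2=I_2-1.$$
The scores span the same space as $N_f(\epsilon_0)$ and $N_f(\epsilon_0)U$. Since $U$ does not depend on $\theta_1$,
$$\sum_{j,k}\Gamma^{jk}\partial_ks_j=\tfrac12(\Gamma^{22}-\Gamma^{12})N_f(\epsilon_0)\dot U,\qquad\Gamma^{22}-\Gamma^{12}=\frac{4\,EU}{(I_2-1)\operatorname{Var}U}.$$
This gives the formula.

Conditionally on $\mathcal F_{-2}$, the variable $U$ has a positive density on $(0,1)$. Moreover, $\dot U=-\alpha\,U(1-U)$ with an $\mathcal F_{-2}$-measurable $\alpha\ge1$. Thus $\dot U$ is not an affine function of $U$, and $H\ne0$. ∎

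## Appendix

We verify the assumptions for the two examples. We use the following consequence of the chain rule, the mean value theorem and Hölder's inequality. A smooth function of the parameters and of finitely many sequences that are regular for every $p$ is again regular for every $p$, provided that it and its derivatives grow at most polynomially.

**AR($q$).** The functions $\dot f$ and $\ddot f$ are integrable, so their integrals vanish and (A1) holds. By Cauchy's formula, the coefficients of $1/\Phi$ and their parameter derivatives decay geometrically, uniformly on $\Theta$. Hence $Y_i(r)$ is regular for every $p$, which gives (A2).

No nontrivial linear combination of the components of $Z_0^\circ$ vanishes almost surely. With the strict Kullback–Leibler inequality, this gives (A3). For $n\ge2$, the derivative $\partial Y_n/\partial r_1$ is $\epsilon_{n-1}$ plus a function of earlier innovations, so (P) holds.

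**ARCH(1).** Condition (A1) is standard for Gaussian and Student scale families. Let $\bar r=\max_\Theta r_2$, and choose $t\in(0,1]$ with $\beta=E(\bar r\epsilon_0^2)^t<1$. Put $\Pi_{i,k}=\epsilon_{i-1}^2\cdots\epsilon_{i-k}^2$. The squared volatility $v_i=\sigma(r,Z_i(r))^2$ and its stationary version are
$$v_i=r_1\sum_{k<i}r_2^k\Pi_{i,k}+Y_0^2r_2^i\Pi_{i,i-1},\qquad v_i^\circ=r_1\sum_{k\ge0}r_2^k\Pi_{i,k}.$$

A derivative of order at most four of the $k$th term, divided by the whole sum, is at most $C(1+k)^4\min(1,\bar r^k\Pi_{i,k})$. Also $\|\min(1,\bar r^k\Pi_{i,k})\|_p\le\beta^{k/p}$. The initial term of $v_i$ obeys the same bound with $k=i-1$. Hence the ratios $\partial^\alpha v/v$ have supremum norms bounded in every $L^p$.

Write either sum as $v'+v''$, where $v'$ is their common part. Then
$$\frac{\partial^\alpha v}v-\frac{\partial^\alpha v'}{v'}=\frac{\partial^\alpha v''}v-\frac{\partial^\alpha v'}{v'}\,\frac{v''}v,\qquad 0\le\log\frac v{v'}\le C_p\,(v'')^{t/p}.$$
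Since $E\sup_r(v'')^t\le C\beta^i$, both differences are geometrically small in every $L^p$. The derivatives of $\log v$ are polynomials in the ratios, so $\log v_i$ is regular for every $p$. So is $U_i=r_1/v_i\in(0,1]$.

Now
$$l=\log f(\epsilon_i/\sqrt x)-\tfrac12\log x-\tfrac12\log v_i,\qquad x=\frac{\omega_1}{r_1}U_i+\frac{\omega_2}{r_2}(1-U_i).$$
The variable $x$ stays in a compact subset of $(0,\infty)$. There, $\log f(\epsilon_i/\sqrt x)$ and its $x$-derivatives are bounded by variables with all moments: $C(1+\epsilon_i^2)$ in the Gaussian case, and $C\log(2+\epsilon_i^2)$ in the Student case. Hence $l$ is regular.

For $\psi\in C_c^\infty$, the derivatives of $\psi(\epsilon_i\sqrt{v_i},\dots,\epsilon_{i-L}\sqrt{v_{i-L}})$ with respect to the $\log v_j$ are bounded. This completes (A2). Condition (A3) holds because $U$ is nondegenerate. Condition (P) holds because $\partial v_n/\partial r_1>0$.
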